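# Sharp constants in a refinement of Jensen's inequality for Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far a refinement of Jensen's inequality by squared differences of derivatives extends to $d\times d$ Hermitian matrices in the Schatten $p$-norms. For the class of convex functions with $M$-Lipschitz derivative on a compact interval, the best constant is $2Md^{1-1/p}$. Now suppose that $f''$ is piecewise continuous and bounded away from zero, and let $\kappa$ be the largest ratio of its two one-sided limits at a point. For $1<p<\infty$, a constant independent of the weights, size and number of the matrices exists if and only if $\kappa<\sec^2\frac{\pi}{2p}$. For such $f$ and $1\le p\le\infty$, the best constant in size $d$ is $d^{\max(\alpha-1/p,\,0)+o(1)}$, where $\alpha=\frac2\pi\arccos\kappa^{-1/2}$.

**Keywords:** Jensen inequality; refinement; Schatten norm; best constant

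**Mathematics Subject Classification:** 26D15, 15A60, 47A55, 47B10

## 1. Introduction

Let $f$ be a convex function on an interval, let $a_1,\dots,a_n$ be positive weights with sum $1$, and let $Y=\sum a_iX_i$ be the mean of points $X_1,\dots,X_n$. Jensen's inequality says that the gap

$$J=\sum_{i=1}^n a_if(X_i)-f(Y)$$

is nonnegative. Using an optimality condition of Rubinov and Wu [13], R. and G. Tinaztepe [14] proved that, when $f''\le M$,

$$J\ge w_1:=\frac{\sum a_i^2\,(f'(X_i)-f'(Y))^2}{4M\left(\sum a_i^2+2\sum a_i^3+(\sum a_i^2)^2\right)^{1/2}}.\tag{1.1}$$

They suggested sharper constants, weaker regularity, strong convexity and infinite-dimensional settings as directions for further work.

For numbers, the sharp form of (1.1) is classical. Put

$$G=\sum_{i=1}^n a_i\,(f'(X_i)-f'(Y))^2,$$

so that $\frac{\min a_i}{8M}G\le w_1\le\frac1{4M}G$. A standard inequality for smooth convex functions [10, Theorem 2.1.5] gives $G\le 2MJ$, with equality for $f(x)=Mx^2/2$.

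The same expressions make sense for Hermitian matrices $X_i$. The matrix $J$ need not be positive, so we consider the inequality

$$\|G\|_p\le C\,\|J\|_p\tag{1.2}$$

in Schatten norms. It is weaker than $G\le CJ$, so lower bounds for $C$ apply to that version too.

Klein's argument (see [1]) carries the scalar inequality over to traces. For operator convex $f$, Kim [8] bounded the two-point gap from below by a matrix Bregman divergence, and showed that his inequality does not extend to all convex functions. The operator refinements for strongly convex functions in [9] concern the scalar gap $\langle f(A)\xi,\xi\rangle-f(\langle A\xi,\xi\rangle)$. For general $f$ and $1<p<\infty$, the work of Potapov, Skripka and Sukochev [11], sharpened by Caspers and Reimann [2], bounds $\|J\|_p$ from above. A bound from below has to exclude cancellation in $J$. We know of no earlier result that decides when this is possible.

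We first show that convexity alone gives nothing beyond the trace inequality: the best constant in (1.2) over the whole class is $2Md^{1-1/p}$. The matrix form of (1.1) fails in large dimension for every $p>1$ and every choice of at least two weights.

We then fix a strongly convex $f$ with piecewise continuous $f''$ on a compact interval, and allow any number of matrices. Here the answer is decided by the jumps of $f''$. For instance, (1.2) holds in the Hilbert–Schmidt norm with a dimension-free constant exactly when $f''$ never jumps by a factor of $2$ or more.

Section 2 collects the tools. The results are proved in Section 3 and illustrated in Section 4.

## 2. Preliminaries

Throughout, $\Omega$ is a nondegenerate compact interval, and $f,g$ are real functions on $\Omega$ with Lipschitz derivatives. The Schatten norm $\|A\|_p$, $1\le p\le\infty$, is the $\ell^p$ norm of the singular values $s_j(A)$. We write $I$ for the identity and $\operatorname{Re}A=(A+A^*)/2$. The coordinate projection $\Pi_k$ keeps the coordinates with index at most $k$.

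A *family* consists of finitely many Hermitian matrices $X_i$ with spectra in $\Omega$, together with positive weights $a_i$ with sum $1$. We define $Y$, $J=J_f$ and $G=G_f$ as above, and put $V=\sum a_i(X_i-Y)^2$.

**Definition 1.** $C_p(f,d)$ is the least $C$ for which (1.2) holds for all families of $d\times d$ matrices.

Appending a common $1\times1$ block to all $X_i$ shows that $C_p(f,d)$ is nondecreasing in $d$.

We denote divided differences by $f^{[1]}$ and $f^{[2]}$. The Hermite–Genocchi formulas read

$$(f')^{[1]}(s,x)=\int_0^1f''(us+(1-u)x)\,du,\qquad 2f^{[2]}(s,x,t)=\mathbb E\,f''(u_0s+u_1x+u_2t),\tag{2.1}$$

where $(u_0,u_1,u_2)$ is uniform on the probability simplex. They hold if the nodes are not all equal, and also at a repeated node near which $f$ is $C^2$. We need the following form of a standard perturbation formula.

**Proposition 2.** *Let $X=X_1\oplus\dots\oplus X_n$, and let $H$ be the block row with entries $\sqrt{a_i}(X_i-Y)$. Let $P_s$ and $E_x$ be the spectral projections of $Y$ and $X$. Then $V=HH^*$ and $G=DD^*$, where*

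$$D=\sum_{s,x}(f')^{[1]}(s,x)P_sHE_x,\qquad\text{and}\qquad J=\sum_{s,x,t}f^{[2]}(s,x,t)\,P_sHE_xH^*P_t.\tag{2.2}$$

*The terms with $x=s$ or $x=t$ are zero.*

*Proof.* Let $K$ be the block row with entries $\sqrt{a_i}I$. Then $KK^*=I$, $KXK^*=Y$ and $H=KX-YK$. Hence $P_sHE_x=(x-s)P_sKE_x$. This gives $D=Kf'(X)-f'(Y)K$, and so $G=DD^*$. Next,

$$f^{[2]}(s,x,t)(x-s)(x-t)=f(x)-f(s)-f^{[1]}(s,t)(x-s).\tag{2.3}$$

Multiply by $P_sKE_xK^*P_t$ and sum over $x$. Since $P_s(Y-sI)=0$, the result is $P_sJP_t$. □

Suppose that $Y=\operatorname{diag}(y_j)$, where each $y_j$ is an interior point of $\Omega$ near which $f$ is $C^2$. For Hermitian $B$, define

$$\mathcal J(B)_{ij}=2\sum_kf^{[2]}(y_i,y_k,y_j)B_{ik}B_{kj},\qquad \mathcal D(B)_{ij}=(f')^{[1]}(y_i,y_j)B_{ij}.$$

Let $X_l=Y+\tau B_l$ with $\sum a_lB_l=0$. As $\tau\to0$, the spectral projection of $X_l$ for a small neighborhood of $y_j$ tends to that of $Y$. So (2.2) gives

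$$\frac{2J}{\tau^2}\to\sum_la_l\mathcal J(B_l),\qquad \frac G{\tau^2}\to\sum_la_l\mathcal D(B_l)^2.\tag{2.4}$$

We use three known estimates. Part (a) is Matsaev's theorem [4], part (b) is [12, Theorem 7], and part (c) is [11, Theorem 5.3 and Remark 5.4]; see also [2, Theorem A].

**Theorem 3.** *For $1<r<\infty$ there is a constant $c_r$ such that the following hold for square matrices $A,B$ of any size and the spectral projections $Q_s$ of any Hermitian matrix.*

*(a) The upper triangular part of $A$ has Schatten $r$-norm at most $c_r\|A\|_r$.*

*(b) If $\psi$ is Lipschitz, then $\|\sum_{s\ne x}\psi^{[1]}(s,x)Q_sAQ_x\|_r\le c_r\operatorname{Lip}(\psi)\|A\|_r$.*

*(c) If $\psi\in C^2(\mathbb R)$, then $\|\sum\psi^{[2]}(s,x,t)Q_sAQ_xBQ_t\|_r\le c_r\|\psi''\|_\infty\|A\|_{2r}\|B\|_{2r}$.*

Let $P$ be the spectral projection of $Y$ for a subinterval of $\Omega$. Apply (b) and (c) to $Y\oplus X$, with $H$ or $PH$ placed in the upper right corner. For $1<p<\infty$ this yields

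$$\|G_g\|_p\le c_{2p}^2\|g''\|_\infty^2\|V\|_p,\qquad \|PJ_gP\|_p\le c_p\|g''\|_\infty\|PVP\|_p.\tag{2.5}$$

The second estimate passes from $C^2$ functions to functions with Lipschitz derivative by mollification.

Finally, suppose that $\Omega$ is split into $L$ disjoint intervals, and let $P$ run over the corresponding projections. Since $\|H\|_{2p}\le\sum_P\|PH\|_{2p}$, we have for every $p$

$$\|V\|_p\le L^2\max_P\|PVP\|_p.\tag{2.6}$$

## 3. Main results

We begin with the class of functions considered in [14].

**Theorem 4.** *Let $M>0$, $d\ge1$ and $1\le p\le\infty$. If $0\le f''\le M$ almost everywhere, then*

$$\|G\|_p\le 2Md^{1-1/p}\|J\|_p.\tag{3.1}$$

*The constant is best possible for this class, even for $C^\infty$ functions and four matrices. If $n\ge2$ positive weights are prescribed, the best constant for the class is still at least $2M(d-1)d^{-1/p}$.*

*Proof.* For $s,x\in\Omega$,

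$$(f'(x)-f'(s))^2=2\int_s^xf''(y)(f'(y)-f'(s))\,dy\le2M\big(f(x)-f(s)-f'(s)(x-s)\big).$$

By (2.2) and (2.3),

$$\operatorname{Tr}G=\sum_{s\ne x}(f')^{[1]}(s,x)^2\|P_sHE_x\|_2^2\le2M\sum_{s\ne x}f^{[2]}(s,x,s)\|P_sHE_x\|_2^2=2M\operatorname{Tr}J.$$

Since $\|G\|_p\le\operatorname{Tr}G$ and $\operatorname{Tr}J\le d^{1-1/p}\|J\|_p$, we obtain (3.1).

For the lower bounds we may assume $M=1$ and $d\ge2$. Let $Y=\operatorname{diag}(y_j)$, with distinct interior points $y_j$. Choose $C^\infty$ functions $f_\delta$ such that $0\le f_\delta''\le1$, $f_\delta''(y_j)=0$ for all $j$, and $f_\delta\to x^2/2$ in $C^1(\Omega)$ as $\delta\to0$. Then $2f_\delta^{[2]}(y_i,y_k,y_j)$ and $(f_\delta')^{[1]}(y_i,y_j)$ vanish when all their nodes coincide, and tend to $1$ otherwise. Therefore

$$\mathcal J(B)\to B^2-(\operatorname{diag}B)^2,\qquad \mathcal D(B)\to B-\operatorname{diag}B.\tag{3.2}$$

Let $U$ be the matrix with all entries equal to $1$, so that $U^2=dU$. Given the weights, choose real $b_l$ with $\sum a_lb_l=0$ and $\sum a_lb_l^2=1$. Take

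$$X_l=Y+\tau b_lB,\qquad B=U-\tfrac d2I.$$

Here $B^2=\frac{d^2}4I$ and $\operatorname{diag}B=(1-\frac d2)I$. Let $\tau\to0$ and then $\delta\to0$. By (2.4) and (3.2),

$$2J/\tau^2\to(d-1)I,\qquad G/\tau^2\to(U-I)^2.\tag{3.3}$$

As $\|(U-I)^2\|_p\ge(d-1)^2$, the last assertion follows.

For the exact constant, fix $\lambda>0$ so small that $Y\pm\lambda U$ have spectra in $\Omega$, and put $B_r=rI-\frac d{2r}(U-I)$. Give each of $Y\pm\lambda U$ the weight $\frac{\tau^2}{2(1+\tau^2)}$, and each of $Y\pm\tau\lambda B_r$ the weight $\frac1{2(1+\tau^2)}$. Divide $(2J,G)$ by $\tau^2\lambda^2$, and let $\tau\to0$, $\delta\to0$ and $r\to\infty$, in this order.

The first pair contributes $(dU,dU)$, because $f_\delta\to x^2/2$ in $C^1$. By (3.2), the second pair contributes $(-d(U-I),0)$. The sum is $(dI,dU)$, so $\|G\|_p/\|J\|_p\to2d^{1-1/p}$. □

These examples use zeros of $f''$. From now on we assume that

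$$f''\text{ is piecewise continuous and }0<m\le f''\le M.\tag{3.4}$$

Piecewise continuity means that $f''$ has finitely many discontinuities and has one-sided limits everywhere. Define

$$\kappa=\max_{x\in\operatorname{int}\Omega}\max\left\{\frac{f''(x+)}{f''(x-)},\frac{f''(x-)}{f''(x+)}\right\},\qquad \alpha=\frac2\pi\arccos\frac1{\sqrt\kappa}\in[0,1).$$

The next construction borrows two ideas. Lacunary spectra turn divided differences into triangular truncations, as in [3] and [2]. Powers of $1-z$ are the classical test functions for the Riesz projection and the Hilbert transform; compare [5]. We choose the power so that its singularity cancels in $J$ and survives in $G$.

**Theorem 5.** *Assume (3.4) and $\kappa>1$. There is $c>0$, depending only on $f$, such that for all $N\ge1$ and $1\le p\le\infty$,*

$$C_p(f,4N-1)\ge c\,N^{\alpha-1/p}\,\big\|(l^{-\alpha})_{l=1}^N\big\|_{\ell^p}.$$

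*Proof.* After reflecting $\Omega$ and multiplying $f$ by a constant, we may assume that $f''(x_0+)=1$ and $f''(x_0-)=1/\kappa$ at an interior point $x_0$. Put

$$\rho=\kappa^{-1/2}=\cos\frac{\pi\alpha}2,\qquad\mu=1-\rho^2.$$

*Step 1: two functions on the circle.* For $z=e^{\mathrm i\vartheta}$, let

$$F(z)=(1-z)^{-\alpha/2},\qquad h=F-\rho\,\bar z\,\overline F.$$

Since $\alpha<1$, the function $F$ belongs to the Hardy space $H^2$. Thus $h\in L^2$, and $F$ is the part of $h$ with nonnegative frequencies. All Fourier coefficients are real, so the moduli below are even in $\vartheta$.

For $0<\vartheta\le\pi$ we have $|F|^2=(2\sin\frac\vartheta2)^{-\alpha}$ and $\bar z\overline F=e^{-\mathrm i\omega}F$, where

$$\omega=\frac{\pi\alpha}2+\Big(1-\frac\alpha2\Big)\vartheta\in\Big[\frac{\pi\alpha}2,\pi\Big].$$

In particular, $0\le\rho-\cos\omega\le\vartheta$. Also $\vartheta|F|^2\le\pi$. Consequently,

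$$0\le|h|^2-\mu|F|^2=2\rho(\rho-\cos\omega)|F|^2\le2\pi,\tag{3.5}$$

$$|h-\mu F|^2=\rho^2(1+\rho^2-2\rho\cos\omega)|F|^2\ge\rho^2\mu\,\vartheta^{-\alpha}.\tag{3.6}$$

*Step 2: a finite list of vectors.* Let $T_N(w)=(\hat w(j-i))_{i,j=1}^N$ be the Toeplitz matrix with symbol $w$. For $k\in\mathbb Z$, put $h_k=(\hat h(k-i))_{i=1}^N$. Then $\Pi_kh_k=(\hat F(k-i))_{i=1}^N$, and Parseval's identity gives

$$\begin{aligned}\sum_k\big(h_kh_k^*-\mu\,\Pi_kh_kh_k^*\Pi_k\big)&=T_N(|h|^2-\mu|F|^2),\\ \sum_k(I-\mu\Pi_k)h_kh_k^*(I-\mu\Pi_k)&=T_N(|h-\mu F|^2).\end{aligned}\tag{3.7}$$

Moreover, $\|h_k\|^2\le\|h\|_{L^2}^2$ and $\sum_k\|h_k\|^2=N\|h\|_{L^2}^2$.

Every positive semidefinite $N\times N$ matrix $S$ is a sum of $N$ matrices $vv^*$ with $\|v\|^2=\operatorname{Tr}S/N$. Indeed, write $S=\sum_j\zeta_j\zeta_j^*$ with orthogonal $\zeta_j$, and take the vectors $N^{-1/2}\sum_je^{2\pi\mathrm ijr/N}\zeta_j$ for $1\le r\le N$.

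Apply this to $\sum_{k\le0}h_kh_k^*$, where $\Pi_k=\Pi_0$, and to $\sum_{k\ge N}h_kh_k^*$, where $\Pi_k=\Pi_N$. Together with the pairs $(h_k,k)$ for $0<k<N$, we obtain $3N-1$ pairs $(v_l,k_l)$ with $0\le k_l\le N$ and $\|v_l\|\le\|h\|_{L^2}$. Both identities (3.7) hold with these pairs in place of all the $(h_k,k)$.

*Step 3: the family.* For large $R$, set

$$y_i=x_0+R^{2i-2N-2}\quad(1\le i\le N),\qquad t_k=x_0-R^{2k-2N-1}\quad(0\le k\le N).$$

The function $f$ is $C^2$ near each of these points, and $t_k$ is farther from $x_0$ than $y_i$ exactly when $i\le k$. As $R\to\infty$, a convex combination of some of these points with fixed positive coefficients tends to $x_0$ from the side of the farthest one. By (2.1) and dominated convergence,

$$2f^{[2]}(y_i,t_k,y_j)\to1-\mu\mathbf 1_{i\le k}\mathbf 1_{j\le k},\qquad(f')^{[1]}(y_i,t_k)\to1-\mu\mathbf 1_{i\le k}.\tag{3.8}$$

On $\mathbb C^N\oplus\mathbb C^{3N-1}$, take

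$$Y=\operatorname{diag}(y_i)\oplus\operatorname{diag}(t_{k_l}),\qquad B_l=\begin{pmatrix}0&v_le_l^*\\e_lv_l^*&0\end{pmatrix},$$

where $(e_l)$ is the standard basis of $\mathbb C^{3N-1}$. Apply (2.4) to the matrices $Y\pm\tau B_l$ with equal weights. We get

$$\Big\|\sum_l\mathcal D(B_l)^2\Big\|_p\le\frac12C_p(f,4N-1)\Big\|\sum_l\mathcal J(B_l)\Big\|_p.$$

Both sums are block diagonal. By (3.8), the upper blocks of $\sum\mathcal J(B_l)$ and $\sum\mathcal D(B_l)^2$ tend to the first and second matrices in (3.7), respectively. The lower block of $\sum\mathcal J(B_l)$ is diagonal, with entries

$$2\sum_if^{[2]}(t_{k_l},y_i,t_{k_l})\,|v_l(i)|^2\in\big[0,M\|h\|_{L^2}^2\big].$$

Letting $R\to\infty$ and using (3.5), we find

$$\big\|T_N(|h-\mu F|^2)\big\|_p\le\frac12C_p(f,4N-1)\,(4N)^{1/p}\max\big(2\pi,M\|h\|_{L^2}^2\big).\tag{3.9}$$

*Step 4: the size of the left side.* In the discrete Fourier basis, the diagonal entries of $T_N(w)$ are the Fejér means of $w$ at the points $2\pi l/N$, $1\le l\le N$. The Fejér kernel is nonnegative and has mass at least $4/\pi^2$ on $[-\pi/N,\pi/N]$. By (3.6), the $l$th diagonal entry of $T_N(|h-\mu F|^2)$ is therefore at least

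$$\frac4{\pi^2}\rho^2\mu\Big(\frac N{3\pi l}\Big)^\alpha.$$

A Schatten norm dominates the $\ell^p$ norm of the diagonal, so (3.9) proves the theorem. □

To show that no family does substantially better, we test $J$ against a suitable positive matrix. The next lemma is a matrix analogue of the Helson–Szegő description of weights with a positive angle between past and future [6]. Its proof uses known properties of fractional powers of accretive matrices (see [7]), whose short proofs we include, and the factorization of sectorial matrices (see [15]).

**Lemma 6.** *Let $0<\gamma<1$, $1/\gamma<q<\infty$ and $\theta=\pi\gamma/2$. There is a constant $c(q,\gamma)$ with the following property. For every positive definite matrix $W$ there is a matrix $Z\ge W$ with $\|Z\|_q\le c(q,\gamma)\|W\|_q$ such that*

$$\Lambda Z\Lambda\le\sec^2\theta\;Z$$

*for every diagonal matrix $\Lambda$ whose diagonal is a monotone sequence in $[0,1]$.*

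*Proof.* Let $A=W^{1/\gamma}$, and let $T$ be the upper triangular matrix with real diagonal and $\operatorname{Re}T=A$. By Theorem 3(a),

$$\|T\|_{\gamma q}\le(2c_{\gamma q}+1)\|W\|_q^{1/\gamma}.$$

Consider the upper triangular matrix

$$\Phi=T^\gamma=\frac{\sin\pi\gamma}\pi\int_0^\infty T(T+tI)^{-1}t^{\gamma-1}\,dt.$$

We need three properties of $\Phi$.

First, write $T+tI=(A+tI)^{1/2}(I+\mathrm iN_t)(A+tI)^{1/2}$ with $N_t$ Hermitian. Since $\operatorname{Re}(I+\mathrm iN_t)^{-1}=(I+N_t^2)^{-1}\le I$, we have $\operatorname{Re}(T+tI)^{-1}\le(A+tI)^{-1}$. As $T(T+tI)^{-1}=I-t(T+tI)^{-1}$, integration gives

$$\operatorname{Re}\Phi\ge A^\gamma=W.$$

Second, $(T+tI)^*(T+tI)\ge T^*T+t^2I$. So $T(T+tI)^{-1}$ is the product of $T(T^*T+t^2I)^{-1/2}$ and a contraction, and its $j$th singular value is at most $\min(1,s_j(T)/t)$. The triangle inequality for Ky Fan norms gives, for every $k$,

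$$\sum_{j\le k}s_j(\Phi)\le\frac{\sin\pi\gamma}{\pi\gamma(1-\gamma)}\sum_{j\le k}s_j(T)^\gamma\le2\sum_{j\le k}s_j(T)^\gamma.$$

Hence $\|\Phi\|_q\le2\|T\|_{\gamma q}^\gamma$.

Third, the functions $e^{\pm\mathrm i(\pi/2-\theta)}z^\gamma$ have positive real part on the right half-plane. By von Neumann's inequality for the half-plane, their values at $T$ have positive semidefinite real part. This means that

$$\pm\operatorname{Im}\Phi\le\tan\theta\,\operatorname{Re}\Phi.$$

We can therefore write $\Phi=R^{1/2}(I+\mathrm iB)R^{1/2}$, where $R=\operatorname{Re}\Phi$ and $B$ is Hermitian with $\|B\|_\infty\le\tan\theta$. Put

$$S=(I+B^2)^{1/4}R^{1/2},\qquad Z=S^*S,\qquad\Theta=(I+\mathrm iB)(I+B^2)^{-1/2}.$$

Then $W\le R\le Z\le\sec\theta\,R$, which gives the required bound on $\|Z\|_q$. Also $\Phi=S^*\Theta S$. The matrix $\Theta$ is unitary, and its eigenvalues have arguments in $[-\theta,\theta]$. Thus $\|I-\cos\theta\,\Theta\|_\infty\le\sin\theta$.

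Given a vector $\xi$, let $\xi_1=\Pi_k\xi$ and $\xi_2=\xi-\xi_1$. Triangularity gives $\langle\Phi\xi_1,\xi_2\rangle=0$. Hence

$$|\langle S\xi_1,S\xi_2\rangle|=|\langle(I-\cos\theta\,\Theta)S\xi_1,S\xi_2\rangle|\le\sin\theta\,\|S\xi_1\|\,\|S\xi_2\|.$$

Expanding $\|S\xi\|^2$ and completing the square, we obtain $\|S\xi_j\|\le\sec\theta\,\|S\xi\|$ for $j=1,2$.

Each admissible $\Lambda$ is a convex combination of the $\Pi_k$ or of the $I-\Pi_k$. So $\|S\Lambda\xi\|\le\sec\theta\,\|S\xi\|$, which is the assertion. □

**Theorem 7.** *Assume (3.4), and let $1\le p<\infty$ with $\alpha<1/p$. There is $C$, depending only on $f$ and $p$, such that every family satisfies*

$$\|V\|_p\le C\|J\|_p\qquad\text{and}\qquad\|G\|_p\le C\|J\|_p.$$

*Proof.* For $p=1$, use Theorem 4 and the bound $\operatorname{Tr}J\ge\frac m2\operatorname{Tr}V$, which follows from (2.1) and (2.2). Let $p>1$ and $q=p/(p-1)$.

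*Step 1: choice of constants.* Fix $\gamma\in(1-1/p,\,1-\alpha)$ and put $\theta=\pi\gamma/2$. Then $\gamma q>1$ and

$$1-\frac1\kappa=\cos^2\frac{\pi(1-\alpha)}2<\cos^2\theta.$$

We can therefore choose $\kappa_1>\kappa$ and $\eta,\sigma\in(0,1)$ such that

$$\Big(1-\frac1{\kappa_1}\Big)\sec^2\theta\le1-\sigma,\qquad\Big(1-\frac mM\Big)(1+\eta\sec\theta)^2\le1-\sigma.\tag{3.10}$$

Put $C_0=2c(q,\gamma)/(m\sigma)$.

Next choose $g$ such that $g''$ is a step function with values in $[m,M]$, its adjacent values have ratio at most $\kappa_1$ in either order, and

$$\|f''-g''\|_\infty\le\frac1{2C_0c_p}.\tag{3.11}$$

For this, it suffices to sample $f''$ at the midpoints of a fine partition whose nodes include all its jumps. Let $\ell$ be the length of the shortest step. Split $\Omega$ into $L$ disjoint intervals of length at most $\eta\ell$, each contained in the closure of one step. None of these choices depends on the family.

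*Step 2: the gap of $g$ on one interval.* Fix one of the $L$ intervals, and let $P$ be the corresponding spectral projection of $Y$. We work on the range of $P$, in an eigenbasis of $Y$ ordered by eigenvalue.

Let $g''=b$ on the step containing our interval, and let $Q$ be the quadratic polynomial that equals $g$ on that step. For $x$ outside the closed step, let $u$ be its endpoint nearest to $x$. Taylor's formula gives

$$Q(x)-g(x)=\frac b2\mu_x(u-x)^2,$$

where $\mu_x$ is a weighted average of $1-g''/b$ between $u$ and $x$. So $\mu_x\le1-m/M$ always, and $\mu_x\le1-1/\kappa_1$ if $|u-x|\le\ell$. For $s,t$ in our interval, (2.3) applied to $Q-g$ gives

$$g^{[2]}(s,x,t)=\frac b2\Big(1-\mu_x\,\frac{u-x}{s-x}\cdot\frac{u-x}{t-x}\Big).$$

Let $\Lambda_x=(u-x)(Y-xI)^{-1}$ on the range of $P$. Its diagonal is a monotone sequence in $[0,1]$. For $x$ in the closed step, put $\mu_x=0$ and $\Lambda_x=0$. With $A_x=PHE_xH^*P\ge0$, Proposition 2 becomes

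$$PJ_gP=\frac b2\sum_x(A_x-\mu_x\Lambda_xA_x\Lambda_x),\qquad PVP=\sum_xA_x.\tag{3.12}$$

*Step 3: testing against $Z$.* Let $W$ be positive definite on the range of $P$, with $\|W\|_q=1$, and take $Z$ from Lemma 6. We claim that for every $x$,

$$\mu_x\Lambda_xZ\Lambda_x\le(1-\sigma)Z.\tag{3.13}$$

This is clear if $\mu_x\le0$. If $|u-x|\le\ell$, it follows from Lemma 6 and the first inequality in (3.10).

If $|u-x|>\ell$, the diagonal entries of $\Lambda_x$ differ by at most $\eta$. Then $\Lambda_x=\lambda I+\eta\Lambda'$, with $0\le\lambda\le1$ and $\Lambda'$ as in Lemma 6. The triangle inequality for the norm $\langle Z\xi,\xi\rangle^{1/2}$ gives $\Lambda_xZ\Lambda_x\le(1+\eta\sec\theta)^2Z$. The second inequality in (3.10) now proves (3.13).

By (3.12) and (3.13),

$$c(q,\gamma)\|PJ_gP\|_p\ge\operatorname{Tr}(ZPJ_gP)\ge\frac{m\sigma}2\operatorname{Tr}(ZPVP)\ge\frac{m\sigma}2\operatorname{Tr}(WPVP).$$

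Taking the supremum over $W$ gives $\|PVP\|_p\le C_0\|PJ_gP\|_p$.

*Step 4: return to $f$.* Since $J_g=J_f+J_{g-f}$, estimates (2.5) and (3.11) yield

$$\|PVP\|_p\le C_0\|J_f\|_p+\tfrac12\|PVP\|_p.$$

By (2.6), $\|V\|_p\le2C_0L^2\|J_f\|_p$. The bound for $G$ follows from the first estimate in (2.5). □

Theorems 5 and 7 meet at the same exponent.

**Corollary 8.** *Assume (3.4). For $1<p<\infty$,*

$$\sup_dC_p(f,d)<\infty\quad\Longleftrightarrow\quad\kappa<\sec^2\frac\pi{2p},$$

*and $C_p(f,d)\ge c(\ln d)^{1/p}$ if $\kappa=\sec^2\frac{\pi}{2p}$. If $1<p\le\infty$ and $\alpha\ge1/p$, then for every $\varepsilon>0$,*

$$c\,d^{\alpha-1/p}\le C_p(f,d)\le C\,d^{\alpha-1/p+\varepsilon}.$$

*Here $c>0$ depends only on $f$ and $p$, and $C$ depends also on $\varepsilon$.*

*Proof.* The condition $\kappa<\sec^2\frac\pi{2p}$ is equivalent to $\alpha<1/p$, so Theorem 7 gives boundedness. The lower bounds follow from Theorem 5, monotonicity in $d$, and $C_p(f,1)>0$.

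For the last upper bound, choose $1<r<\infty$ with $\alpha<1/r<\alpha+\varepsilon$. Then $r<p$, and Theorem 7 gives

$$\|G\|_p\le\|G\|_r\le C\|J\|_r\le Cd^{1/r-1/p}\|J\|_p.\qquad\square$$

For continuous positive $f''$, Corollary 8 gives $C_\infty(f,d)=d^{o(1)}$. More regularity removes the dependence on $d$.

**Proposition 9.** *If $f''$ is Lipschitz and $f''\ge m>0$, then $C_p(f,d)$ is bounded uniformly in $d$ and in $1\le p\le\infty$.*

*Proof.* Extend $f''$ to a compactly supported Lipschitz function. Then $f''(x)=\int e^{\mathrm i\xi x}\varphi(\xi)\,d\xi$ with $\varphi\in L^1$. By (2.1) and (2.2),

$$D=\int\varphi(\xi)\int_0^1e^{\mathrm i\xi uY}He^{\mathrm i\xi(1-u)X}\,du\,d\xi,\qquad 2J=\int\varphi(\xi)\,\mathbb E\big[e^{\mathrm i\xi u_0Y}He^{\mathrm i\xi u_1X}H^*e^{\mathrm i\xi u_2Y}\big]\,d\xi.$$

The first formula gives $\|G\|_p\le\|\varphi\|_{L^1}^2\|V\|_p$.

Let $P$ be the spectral projection of $Y$ for a subinterval of length at most $\delta$, and let $s$ be a point of that subinterval. Replacing $Y$ by $sI$ in the two outer exponentials turns $2PJP$ into

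$$\sum_x2f^{[2]}(s,x,s)\,PHE_xH^*P\ge mPVP.$$

By Hölder's inequality, the change has norm at most $2\|PVP\|_p\int|\varphi(\xi)|\min(2,\delta|\xi|)\,d\xi$. This is at most $\frac m2\|PVP\|_p$ when $\delta$ is small in terms of $f$. Hence $\|PVP\|_p\le\frac4m\|J\|_p$, and (2.6) finishes the proof. □

## 4. Examples and comparisons

The first example shows that (1.1) fails for two matrices and an entire function.

**Example 10.** Let $f(x)=x^2/2+\cos x$ on $[0,2\pi(d+1)]$, so that $M=2$. For $d\ge2$, take $a_1=a_2=\frac12$ and

$$X_{1,2}=2\pi\operatorname{diag}(1,\dots,d)\pm\tau\big(U-\tfrac d2I\big).$$

At the points $2\pi j$, the function $\cos x-1$ vanishes with its derivative, and $f''=0$. So (3.3) holds as $\tau\to0$. In particular, $J$ is positive definite for small $\tau$. The right side of (1.1) is $w_1=G/(8\sqrt5)$, and

$$\frac{\|w_1\|_\infty}{\|J\|_\infty}\to\frac{d-1}{4\sqrt5}.$$

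For $d\ge10$ and small $\tau\neq0$, this pair satisfies Jensen's inequality and violates its refinement.

**Example 11.** On $[0,2]$, let $f(x)=(x-1)^2$ for $x\le1$ and $f(x)=\kappa(x-1)^2$ for $x\ge1$. Table 1 lists the conclusions of Theorem 7 and Corollary 8.

**Table 1.** The piecewise quadratic function of Example 11.

| $\kappa$ | $\alpha$ | $C_p(f,d)$ is bounded exactly for | $C_\infty(f,d)$ |
|---|---|---|---|
| $4-2\sqrt2$ | $1/4$ | $1\le p<4$ | $d^{1/4+o(1)}$ |
| $4/3$ | $1/3$ | $1\le p<3$ | $d^{1/3+o(1)}$ |
| $2$ | $1/2$ | $1\le p<2$ | $d^{1/2+o(1)}$ |
| $4$ | $2/3$ | $1\le p<3/2$ | $d^{2/3+o(1)}$ |

If the jump of $f''$ is replaced by a short linear ramp, Proposition 9 restores a dimension-free constant for every $p$. When $p\ge1/\alpha$, this constant tends to infinity as the ramp shrinks, because $J$ and $G$ depend continuously on $f\in C^1(\Omega)$. So in that range it cannot be bounded in terms of $m$, $M$ and $p$ alone.

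The functions $x^3$, $x^4$, $x\ln x$ and $\ln\Gamma(x)$ used in [14] satisfy Proposition 9 on every compact subinterval of $(0,\infty)$. The first two are not operator convex, so they lie outside the scope of [8].

## 5. Conclusions

The refinement of Jensen's inequality by differences of derivatives passes to Hermitian matrices without loss in the trace norm. In the other Schatten norms, the loss over all convex functions with $M$-Lipschitz derivative is exactly $d^{1-1/p}$. For a fixed strongly convex function with piecewise continuous second derivative, the largest jump ratio determines both the critical Schatten exponent and the exponent of growth beyond it.

Three questions are left open. The families in Theorem 5 contain a number of matrices proportional to $d$, and we do not know whether the threshold is the same for two matrices. We have not determined the factor $d^{o(1)}$ in Corollary 8. Finally, Example 11 shows that the growth exponent for the whole class $m\le f''\le M$ is at least $\frac2\pi\arccos\sqrt{m/M}-\frac1p$, and we do not know whether rougher second derivatives give a larger one.
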